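# A NOTE ON A DIRECT PROOF OF THE HURWICZ–UZAWA SADDLE-POINT THEOREM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

**1.1.** This note gives a short, self-contained proof of the theorem of Hurwicz and Uzawa ([7], 2.1). That theorem supplies continuous Lagrangian multipliers for a concave program with values in complete metric linear spaces. The ordering cones are assumed closed with non-empty cores, and the constraint function must take some value in the core of its cone. The cone ordering the objective must also differ from the whole space, a necessary condition left tacit in [7].

The proof uses no separation theorem, extension theorem, or theorem on the continuity of positive functionals. Only Zorn's lemma and Baire's theorem are quoted,¹ once each.

**1.2.** All linear spaces are real. A *convex cone* is a set which contains 0 and is closed under addition and under multiplication by non-negative numbers. In a space ordered by a convex cone $P$, we write $a\leqq b$ for $b-a\in P$. A point $v$ lies in the *core* of $P$ if, for each $a$, we have $v+\delta a\in P$ for all small $\delta>0$. Such a point belongs to $P$, and, since $v-a/n\in P$ for large $n$,

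$$\text{every } a \text{ satisfies } a\leqq nv \text{ for some positive integer } n. \tag{1}$$

Let $\mathcal Y$ and $\mathcal Z$ be ordered by convex cones $P_y$ and $P_z$, and let $f:X\to\mathcal Y$ and $g:X\to\mathcal Z$ be concave on a convex set $X$. Call $x\in X$ *feasible* if $g(x)\geqq0$. A feasible point $x_0$ *maximizes* $f$ subject to $g\geqq0$ if every feasible $x$ with $f(x)\geqq f(x_0)$ also has $f(x)\leqq f(x_0)$.

For a linear functional, $y^*\geqq0$ means that $y^*$ is non-negative on $P_y$, and likewise in $\mathcal Z$. With

$$\Phi(x,z^*;y^*)=y^*[f(x)]+z^*[g(x)],$$

the saddle-point inequalities are

$$\Phi(x,z_0^*;y_0^*)\leqq\Phi(x_0,z_0^*;y_0^*)\leqq\Phi(x_0,z^*;y_0^*)\qquad\text{for all } x\in X,\ z^*\geqq0. \tag{2}$$

We seek continuous $y_0^*\geqq0$ and $z_0^*\geqq0$ satisfying (2), with $y_0^*$ positive at some point of $P_y$.

**1.3.** Two examples explain the hypotheses.

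First, if $P_y=\mathcal Y$, every non-negative functional on $\mathcal Y$ is null, and the required $y_0^*$ cannot exist. The condition $P_y\neq\mathcal Y$ is thus implied by the conclusion of the theorem, and nothing is lost by stating it.²

Second, completeness cannot simply be omitted. Let $X$ be the space of sequences with finitely many non-zero terms. Let $\mathcal Y=\mathbb R$, and let $\mathcal Z=\mathbb R\times X$ carry the norm $|t|+\max|x_i|$ and the closed cone $P_z=\{(t,x):t\geqq\sum|x_i|\}$. Put $f(x)=\sum x_i$ and $g(x)=(1,x)$. Then $g(0)$ is in the core of $P_z$, and $(1,0,0,\dots)$ is a maximizer. If (2) holds, the affine function $\Phi(\cdot,z_0^*;y_0^*)$ is bounded above on $X$, hence constant. So $z_0^*(0,x)$ is a non-zero multiple of $\sum x_i$, which is discontinuous.

**1.4.** The proof in [7] separates two convex sets in $\mathcal Y\times\mathcal Z$ by one theorem of Klee [8], and obtains continuity from another [9]. It then passes to a third set by a closure argument, refers to Hurwicz [6] for the signs and for (2), and excludes $y_0^*=0$ by contradiction.

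The shortest route known to us from the standard literature is the following.

1. Show by Baire's theorem that the core of each cone is its interior.
2. Apply the separation theorem for convex sets, one of which has interior points.
3. Pass from the interiors to the cones themselves, and read off the signs and the inequalities.
4. Use the regularity condition to exclude $y_0^*=0$.

For the last three steps see Luenberger ([11], Chapter 8) when the objective is real, and Schrage ([13], Lemma 4.1) when it is vector-valued. The main work lies inside the separation theorem, which is usually derived through the Minkowski functional from the Hahn–Banach theorem (cf. [2], Section 3). For real objectives, Simons [14] replaces separation by the use of a sublinear functional, but still relies on the Hahn–Banach theorem.

**1.5.** Our simplification comes from using the regularity condition at the beginning. Fix $e$ in the core of $P_y$, and form the cone of attainable changes in $\mathcal Y\times\mathcal Z$. Maximality implies that $(e,0)$ is outside this cone. Regularity implies that every line parallel to $(e,0)$ meets it. Once the cone is enlarged as far as possible without acquiring $(e,0)$, it cuts each such line in two, and the position of the cut is the pair of multipliers.

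The multipliers so obtained are already non-negative, with $y_0^*(e)=1$. There is no second set to be separated, no closure argument, and no degenerate multiplier to exclude. Cores need not be identified with interiors, and the topology enters only in the last step.

The individual devices are classical, and we claim only their arrangement into a direct proof. The set $A$ below is that of [6] and [7]. Passing to the cone it generates is familiar from Zowe and Kurcyusz [16] and from the image-space approach of Giannessi [4] (cf. Li and Mastroeni [10], Theorem 6.4). Maximal convex sets were used by Stone [15] and Hammer [5]. Steps (b) and (c) amount to a proof of the fact, going back to M. Riesz and Krein, that a cone with an order unit, other than the whole space, admits a non-null non-negative functional (cf. Bonsall [1]). Measuring a vector along a fixed direction is the scalarization of Gerth and Weidner [3]. Step (e) is the usual category argument for uniform boundedness.

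## 2. The Saddle-Point Theorem.

**2.1. Theorem.** *Let $\mathcal Y$ and $\mathcal Z$ be complete metric linear spaces, ordered by closed convex cones $P_y\neq\mathcal Y$ and $P_z$, and let $e$ be a point of the core of $P_y$. Let $X$ be a convex subset of a linear space, and let $f:X\to\mathcal Y$ and $g:X\to\mathcal Z$ be concave. Assume that*

(R‴) *the core of $P_z$ contains $g(x_*)$ for some $x_*\in X$.*

*If $x_0$ maximizes $f$ subject to $g\geqq0$, then (2) holds for some continuous linear functionals $y_0^*\geqq0$ and $z_0^*\geqq0$ with $y_0^*(e)=1$.*³

**2.2. Proof of the Theorem.** Subtracting a constant from $f$ affects neither the hypotheses nor (2), so let $f(x_0)=0$. Write $\mathcal W=\mathcal Y\times\mathcal Z$ and $u=(e,0)$.

(a) *The cone of the problem.* By concavity, the set

$$A=\{(y,z):\ y\leqq f(x),\ z\leqq g(x)\ \text{ for some } x\in X\}$$

is convex. Taking $x=x_0$, we see that it contains every $(y,z)$ with $y\leqq0$ and $z\leqq0$, in particular $0$ and $-u$. Hence $K=\bigcup_{\lambda>0}\lambda A$ is a convex cone containing $-u$. It has two further properties:

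$$u\notin K; \tag{3}$$

$$\text{for each } w\in\mathcal W \text{ there is a real } t \text{ with } w-tu\in K. \tag{4}$$

If $u\in K$, then $\lambda f(x)\geqq e\geqq0$ for some $\lambda>0$ and some feasible $x$. Maximality gives $f(x)\leqq0$, whence $e\leqq0$. By (1), every $y$ is then $\leqq0$, contrary to $P_y\ne\mathcal Y$. This proves (3).

For (4), let $w=(y,z)$. By (1), choose $\lambda>0$ with $z\leqq\lambda g(x_*)$, and then $t$ with $y-\lambda f(x_*)\leqq te$. Then $w-tu\in\lambda A$.

(b) *A maximal cone.* The convex cones which contain $K$ and omit $u$ form a non-empty family, closed under unions of non-empty chains. By Zorn's lemma it has a maximal member $M$. We claim that

$$M\cup(-M)=\mathcal W. \tag{5}$$

If $w\notin M$, the larger cone $M+[0,\infty)w$ must contain $u$. Thus $u=m+\lambda w$ with $m\in M$, and $\lambda>0$ because $u\notin M$. Since $-u\in M$, we get $-w=(m-u)/\lambda\in M$.

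(c) *The cut.* Given $w\in\mathcal W$, put

$$S=\{s\in\mathbb R: w-su\in M\},\qquad T=\{t\in\mathbb R: w-tu\in -M\}.$$

These sets are non-empty, by (4) applied to $w$ and $-w$, and they cover $\mathbb R$, by (5). If $s\in S$ and $t\in T$, subtraction gives $(t-s)u\in M$, so $t\leqq s$. Hence there is exactly one real number $h(w)$, namely $\inf S$, such that

$$w-tu\in M\ \text{ for } t>h(w),\qquad w-tu\in -M\ \text{ for } t<h(w). \tag{6}$$

Adding the relations (6) for $w$ and $w'$ shows that the number $h(w)+h(w')$ satisfies (6) for $w+w'$. Multiplying them by $\lambda\ne0$ shows that $\lambda h(w)$ satisfies (6) for $\lambda w$; a negative $\lambda$ merely interchanges the two relations. By uniqueness, $h$ is linear. Also $h(u)=1$, since $-u\in M$, and $h(w)\leqq0$ for $w\in K$, since then $0\in S$.

(d) *The saddle-point.* Write $h(y,z)=y_0^*(y)+z_0^*(z)$. Then $y_0^*(e)=1$. Both functionals are non-negative, because $K$ contains $(-P_y)\times(-P_z)$. As $K$ also contains every $(f(x),g(x))$, we have

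$$\Phi(x,z_0^*;y_0^*)\leqq0\leqq z^*[g(x_0)]=\Phi(x_0,z^*;y_0^*)\qquad\text{for all } x\in X,\ z^*\geqq0.$$

The choice $x=x_0$, $z^*=z_0^*$ shows that $\Phi(x_0,z_0^*;y_0^*)=0$. This gives (2).

(e) *Continuity.* By (1), the closed sets $ne-P_y$, $n=1,2,\dots$, cover $\mathcal Y$. By Baire's theorem one of them has an interior point, and on that set $y_0^*\leqq n\,y_0^*(e)$. A linear functional bounded above on a non-empty open set is continuous.⁴ The same argument, with $g(x_*)$ in place of $e$, applies to $z_0^*$. ∎

**2.3.** Steps (b) and (c) make the proof independent of the Hahn–Banach theorem. For comparison with proofs which quote that theorem, suppose it granted in the form that every real sublinear functional dominates a linear one. The two steps then reduce to the following.

Put $p(w)=\inf\{t:w-tu\in K\}$. If $w-su$ and $-w-tu$ lie in $K$, then $s+t\geqq0$ by (3). Together with (4), this shows that $p$ is finite. It is sublinear because $K$ is a convex cone. Any linear $h\leqq p$ is non-positive on $K$ and has $h(\pm u)\leqq\pm1$, so that $h(u)=1$.

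**2.4.** We now compare (R‴) with three other regularity conditions. None of what follows is needed for the Theorem.

(R′) Some $g(x_*)$ is interior to $P_z$.

(R°) For each $z\in\mathcal Z$ there are $\lambda>0$ and $x\in X$ with $z\leqq\lambda g(x)$.

(R″) Each non-null linear $z^*\geqq0$ is positive at some value of $g$.

Conditions (R′) and (R″) appear in [7], while (R°) is of the type used by Rockafellar [12] and in [16].

(a) (R′) ⇒ (R‴) ⇒ (R°) ⇒ (R″). *Proof.* Interior points lie in the core, which gives the first implication. The second follows from (1). For the third, apply (R°) to a point $z$ with $z^*(z)>0$.

(b) In a complete metric linear space, every core point $v$ of a closed convex cone $P$ is interior, so that (R‴) ⇒ (R′). *Proof.* As in 2.2(e), some $nv-P$ has an interior point, so $P$ has an interior point $q$. By (1), $mv\in q+P$ for some $m>0$, and $q+P$ lies in the interior of $P$. Divide by $m$.

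(c) Steps (a)–(d) of 2.2 remain valid with (R°) in place of (R‴), and with no topology on $\mathcal Y$ or $\mathcal Z$. *Proof.* Those steps use no topology, and use (R‴) only to find $\lambda$ and $x_*$ in the proof of (4). There $x_*$ may depend on $z$.

## 3. Applications.

**3.1.** In the spaces $(m)$ and $(M)$, that is, $\ell_\infty$ and $L_\infty$, the positive orthant is closed and has the constant 1 in its core. The Theorem therefore applies with $\mathcal Z$ equal to either space, whenever some $g(x_*)$ is bounded below by a positive constant.

**3.2.** The Theorem does not apply to the positive orthant of $(\ell_p)$, $0<p<\infty$. Contrary to 3.1 of [7], that orthant has an empty core. Given $v\geqq0$ in $(\ell_p)$, choose $i_1<i_2<\cdots$ with $v_{i_k}<4^{-k}$. Let $z_{i_k}=2^{-k}$, the other coordinates of $z$ being zero. Then $z\leqq nv$ holds for no $n$, so (1) fails.

**3.3.** The proof nevertheless gives information on these spaces. Let $\mathcal Z$ be $(\ell_p)$ or $(L_p)$ on $[0,1]$, $0<p<\infty$, with its usual metric and order. The following facts are of a familiar kind.

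(a) *Every linear $z^*\geqq0$ on $\mathcal Z$ is continuous.* Otherwise there are points $z_n$ within distance $2^{-n}$ of the origin with $z^*(z_n)\geqq n$. The series $\sum|z_n|$ converges to some $z\in\mathcal Z$, and $z\geqq z_n$ gives $z^*(z)\geqq n$ for all $n$, which is impossible.

(b) *For such $\mathcal Z$, the Theorem holds with* (R°) *in place of* (R‴). The multipliers exist by 2.4(c). The functional $y_0^*$ is continuous by 2.2(e), and $z_0^*$ is continuous by (a).

(c) *The condition* (R″) *would not suffice.* In $(\ell_p)$ take $a=(4^{-i})$ and $b=(2^{-i})$; in $(L_p)$ take $a(t)=t$ and $b(t)=1$. Let $X=\mathcal Y=\mathbb R$, $f(x)=x$, and $g(x)=a-xb$. The feasible points are the $x\leqq0$, so $x_0=0$.

A linear $z^*\geqq0$ with $z^*(a)=0$ must be null. Indeed, for each $z\geqq0$ it vanishes at the points $\min(z,na)$, which converge to $z$, and it is continuous by (a). Since $g(0)=a$, (R″) holds. But the right half of (2), with $z^*=0$, forces $z_0^*(a)=0$, and so $z_0^*=0$. The left half then gives $y_0^*(x)\leqq0$ for all real $x$, so that $y_0^*=0$.

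## FOOTNOTES

1/ *Zorn's lemma:* a non-empty family of sets which contains the union of each of its non-empty chains has a member maximal under inclusion. *Baire's theorem:* if countably many closed sets cover a non-empty complete metric space, one of them has an interior point.

2/ The proof in [7] also needs this condition, since its set $A_1$ is empty when $P_y=\mathcal Y$.

3/ The statement in [7] further assumes that $P_y-P_y$ and $P_z-P_z$ have interiors. We omit this hypothesis, which in any case follows from (1).

4/ By translation, the functional is bounded above by some $c>0$ on a neighborhood $U$ of the origin. Its absolute value is then at most $\varepsilon c$ on $\varepsilon\,(U\cap(-U))$, for every $\varepsilon>0$. Local convexity is not needed.
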